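# THRESHOLDS FOR THE COMPLETE REMOVAL OF GAUSSIAN NOISE FROM CHAOTIC SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a stationary signal can be recovered exactly from a two-sided infinite record corrupted by Gaussian white noise. This happens precisely when the noise-to-signal ratio of the two-sided autoregression converges to the true ratio. For every square-integrable signal, we determine the critical standard deviation of the noise within a factor of two, in terms of conditional entropy. We then study chaotic systems which drive $r$ phases, observed through a Lipschitz signal which determines the state. For hyperbolic systems with Gibbs measures and $r\le2$, and for sampled Axiom A flows, no Gaussian noise can be removed completely. For $r\ge3$ the opposite is generic when the driving system is the doubling map of a torus of dimension at least 11. Weak Gaussian noise can then be removed completely from a smooth scalar signal of positive entropy, and least squares with known dynamics has average squared error $O(n^{-1}\log n)$. For generic systems of this kind with $r=2$, the residual error is positive but doubly exponentially small.

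*Key words and phrases:* Chaos, Kolmogorov–Sinai entropy, noise reduction, noise to signal ratio, phase transition.

## 1. Introduction

A measured time series mixes the motion of a system with the errors of an instrument. The simplest description is

$$Y_t=S_t+\sigma\epsilon_t,\qquad t\in\mathbb Z, \tag{1.1}$$

where $S=\{S_t\}$ is a strictly stationary real process with $0<\mathrm{Var}(S_0)<\infty$, and the $\epsilon_t$ are independent standard normal variables, independent of $S$. We are mainly interested in signals generated by deterministic chaos.

For a response $Y_0$ and a regressor $X$, Yao and Tong (2000) studied the noise-to-signal ratio

$$\zeta^2=\frac{E\{\mathrm{Var}(Y_0|X)\}}{\mathrm{Var}\{E(Y_0|X)\}}. \tag{1.2}$$

They wished to decide when a series may be treated as deterministic, and they noted that the aim of filtering is to lower such a ratio. Their theorems concern absolutely regular data, and they examined a deterministic signal by simulation only.

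Under (1.1), with other observations as regressors, the numerator of (1.2) contains both the noise and the part of the signal which the regression fails to recover. Does the second part disappear when enough regressors are used? Writing $Y$ for the whole record, we shall see that the answer is yes exactly when

$$D(\sigma)=E\{\mathrm{Var}(S_0|Y)\}$$

vanishes. We then call the noise *removable*. Adding further noise shows that $D$ is nondecreasing, so there is a threshold

$$\sigma_c=\sup\{\sigma\ge0: D(\sigma)=0\}\in[0,\infty].$$

Furstenberg's (1967) filtering theorem gives $\sigma_c=\infty$ for signals of zero entropy. For hyperbolic diffeomorphisms, Lalley (1999) showed that small bounded noise can be removed, but that Gaussian noise cannot, however weak it is. The obstruction is the presence of homoclinic pairs, that is, distinct orbits which approach each other in both directions of time. Lalley and Nobel (2006) extended these results; see also the review by McGoff, Mukherjee and Pillai (2015). Coding theory does provide processes of positive entropy which survive a noisy channel without error (Gray, Ornstein and Dobrushin (1980), Kieffer (1981)), but these are purely measurable constructions. We know of no earlier smooth system, with a smooth invariant measure of positive entropy, whose state can be recovered exactly in Gaussian noise.

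This paper has three main results.

- For every signal in (1.1), $1/(8\kappa)\le\sigma_c^2\le1/(2\kappa)$, where $\kappa$ is a ratio of entropy to squared error defined without reference to noise.
- Lalley's negative conclusion persists when a hyperbolic system with a Gibbs measure drives one or two phases, provided that the signal is Lipschitz and determines the state. This includes sampled Axiom A flows, for which homoclinic pairs need not be available.
- It fails with three phases. When they are driven by the doubling map in dimension at least 11, we have $0<\sigma_c<\infty$ for an open and dense set of smooth couplings and scalar observables.

Section 2 introduces the ratios and the models. Section 3 states the results, and Section 4 gives examples. Proofs are in the Appendix.

## 2. Ratios and Models

### 2.1. The two-sided ratio

Let $\zeta_p^2$ be (1.2) with $X=(Y_t:0<|t|\le p)$, and put $D^\circ=E\{\mathrm{Var}(S_0|Y_t,\ t\ne0)\}$. Since $E(Y_0|X)=E(S_0|X)$, martingale convergence gives

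$$\lim_{p\to\infty}\zeta_p^2=\frac{\sigma^2+D^\circ}{\mathrm{Var}(S_0)-D^\circ}.$$

Observing $Y_0$ reweights the conditional law of $S_0$ by a strictly positive likelihood. Hence $D^\circ=0$ if and only if $D(\sigma)=0$. Therefore

$$\zeta_p^2\to\sigma^2/\mathrm{Var}(S_0)\quad\Longleftrightarrow\quad D(\sigma)=0. \tag{2.1}$$

In that case the regression function $E(Y_0|X)$, which depends only on the law of the observations, converges to $S_0$ in mean square.

### 2.2. A ratio of entropy to error

Let $Z$ be any process which is jointly stationary with $S$. Conditioning on $Z$ means conditioning on its whole path. Define

$$h(S|Z)=\sup_Q\lim_{n\to\infty}\frac1nH\{Q(S_1),\ldots,Q(S_n)\mid Z\},$$

where $H$ is Shannon entropy and $Q$ ranges over Borel functions with finitely many values. For constant $Z$ this is the Kolmogorov–Sinai entropy $h(S)$. Put

$$\kappa=\sup_Z\frac{h(S|Z)}{E\{\mathrm{Var}(S_0|Z)\}}\in[0,\infty],\qquad 0/0=0. \tag{2.2}$$

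Thus $\kappa$ measures how much entropy can be hidden in a unit of squared error. It plays the role of the absolute slope of the rate-distortion function at zero. For other links between compression and denoising, see Weissman and Ordentlich (2005).

### 2.3. Chaotic systems with phases

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote distance from zero on a torus.

*The smooth model.* For $f\in C^\infty(\mathbb T^u,\mathbb R^r)$ and $\phi\in C^\infty(\mathbb T^{u+r},\mathbb R)$, let

$$T(x,g)=(2x,\ g+f(x)),\qquad V_{t+1}=TV_t,\qquad S_t=\phi(V_t), \tag{2.3}$$

where $V_t=(x_t,g_t)$, $t\in\mathbb Z$, is stationary and uniformly distributed on $\mathbb T^u\times\mathbb T^r$. The map $T$ preserves volume and has entropy $u\log2$. Given $Y_0,\ldots,Y_{n-1}$, the least squares filter is $\hat S_t=\phi(T^t\hat v)$, where $\hat v$ is a measurable minimizer of

$$\sum_{t=0}^{n-1}\{Y_t-\phi(T^tv)\}^2.$$

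*The symbolic models.* Our negative result holds much more generally. Let $\Sigma$ be a topologically mixing, two-sided, one-step shift of finite type with more than one point. Let $\theta$ be the shift and $\nu$ a Gibbs measure with Hölder potential (Bowen (1975)). We use the metric $\rho(a,b)=\vartheta^{\min\{|t|:a_t\ne b_t\}}$. The constant $\vartheta\in(0,1)$ is arbitrary, so Hölder functions of $a$ may be regarded as Lipschitz.

Let $f=(f^{(1)},f^{(2)}):\Sigma\to\mathbb R^2$ be Lipschitz. Define $F_0=0$ and $F_{t+1}(a)-F_t(a)=f(\theta^ta)$. We consider two kinds of signal.

**(M)** *A map with two phases.* Here $S_t=\Phi(\theta^ta,\ g+F_t(a))$, where $\Phi$ is Lipschitz on $\Sigma\times\mathbb T^2$, $a$ has law $\nu$, and $g$ is uniform and independent of $a$.

**(F)** *A sampled flow with one further phase.* Here $f^{(1)}>0$ and $S_t=\Phi(a,\ g+(t,0))$. The function $\Phi$ on $\Sigma\times\mathbb R\times\mathbb T$ is Lipschitz on compact sets and satisfies $\Phi(a,g)=\Phi(\theta a,\ g-f(a))$. The law of $(a,g)$ is proportional to $\nu\times$Lebesgue on $\{0\le g^{(1)}<f^{(1)}(a)\}$.

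Systems with fewer phases are included, since $\Phi$ may ignore a coordinate. By binary expansion of $x$, model (2.3) with $r\le2$ is of type (M).

## 3. Asymptotic Properties

We use two conditions on the smooth model.

**(C1)** There are $d$ and $C$ such that, for all $v,v'$,

$$\|T^dv-T^dv'\|^2\le C\sum_{j=0}^{2d}\{\phi(T^jv)-\phi(T^jv')\}^2.$$

Call a sequence $b_0=0,b_1,b_2,\ldots$ in $\mathbb T^u$ a *branch* if $2b_j=b_{j-1}$ for all $j\ge1$. For $s\ge1$ and two branches with $b_1\ne b_1'$, put

$$q(y)=\sum_{j=1}^s\{f(b_j'+2^{-j}y)-f(b_j+2^{-j}y)\}. \tag{3.1}$$

**(C2)** There are $\alpha>0$ and $C$ such that, for all such $q$, all $\Gamma\in\mathbb T^r$ and all $\delta>0$,

$$\mathrm{Leb}\{y\in[0,1]^u:\|\Gamma+q(y)\|\le\delta\}\le C\delta^\alpha.$$

Condition (C1) says that the state can be reconstructed from delay coordinates. It implies that $h(S)=u\log2$, and that $S$ obeys an exact autoregression of order $2d+1$ with a Lipschitz regression function. In (C2), $q(y)$ is the phase lag between two orbits whose first components merge at $y$. The condition is akin to the non-integrability conditions used to prove rapid mixing (Dolgopyat (2002)).

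**Theorem 1.** *For every signal in* (1.1), *the following hold.*

(i) *If $D(\sigma)=0$ and $\sigma>0$, then $2\kappa\sigma^2\le1$.*

(ii) *If $8\kappa\sigma^2<1$, then $D(\sigma)=0$.*

*Hence $1/(8\kappa)\le\sigma_c^2\le1/(2\kappa)$, and some Gaussian noise is removable if and only if $\kappa<\infty$.*

**Theorem 2.** *Let $S$ be of type* (M) *or* (F). *Suppose that $S$ determines $a$ almost surely, and in case* (F) *also $g^{(1)}$. Then $D(\sigma)>0$ for every $\sigma>0$.*

**Theorem 3.** *Suppose that model* (2.3) *satisfies* (C1) *and* (C2). *There are positive constants $\sigma_0,c,C$, depending only on $f$ and $\phi$, such that the following hold for $0<\sigma\le\sigma_0$.*

(i) *If $\alpha>2$, then for all $n$,*

$$E\sum_{t=0}^{n-1}(\hat S_t-S_t)^2\le16r\sigma^2\log n+C.$$

*In particular $D(\sigma)=0$.*

(ii) *If $r=\alpha=2$, then*

$$\exp\{-e^{C\sigma^{-2}\log(1/\sigma)}\}\le D(\sigma)\le\exp\{-e^{c\sigma^{-2}}\}.$$

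**Theorem 4.** *Let $u\ge11$ and $r\ge1$. Conditions* (C1) *and* (C2) *hold, with $\alpha=\min(r,5/2)$, on a $C^\infty$-open and dense set of pairs $(f,\phi)$. For these pairs,*

$$\sigma_c=0\quad\text{if }r\le2,\qquad\qquad 0<\sigma_c<\infty\quad\text{if }r\ge3.$$

**Remark 1.** Constant $Z$ in (2.2) gives $\sigma_c^2\le\mathrm{Var}(S_0)/\{2h(S)\}$. This is a bound of channel capacity type; compare Hen and Merhav (2004). Zero entropy gives $\kappa=0$, which recovers the Gaussian case of Furstenberg's theorem.

**Remark 2.** Here is a heuristic reason for the number three. A local error in reconstructing the chaotic coordinate leaves a phase lag $\Gamma$, which the data take about $\|\Gamma\|^{-2}$ steps to expose. Errors sustain themselves if a new one can conceal the lag within that time. For a smoothly distributed lag the mean time available is $\int_{\mathbb T^r}\|\Gamma\|^{-2}d\Gamma$, which is finite exactly when $r\ge3$.

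**Remark 3.** Future observations are essential. If $S_0$ were determined by $(Y_t:t<0)$, the chain rule and Lemma 1 below would give $I(S;Y_1,\ldots,Y_n)=o(n)$. Fano's inequality would then give $h(S)=0$. Thus the ratio based on past values always overstates the noise when $h(S)>0$.

**Remark 4.** The recovery in Theorem 3 is for almost every initial state, and the rate assumes that $T$ and $\phi$ are known. We do not determine $\sigma_c$ exactly. The bound $u\ge11$ comes from a dimension count and is not claimed to be optimal.

## 4. Examples

**Example 1** (An explicit map). Take $u=3$ and identify $\mathbb R^{12}$ with $\mathbb C^6$. Let

$$f(x)=\omega+(e^{2\pi i\,k\cdot x})_k,\qquad k\in\{e_1,\ e_2,\ e_3,\ e_1+e_2,\ e_1+e_3,\ e_2+e_3\},$$

where the $e_j$ are the coordinate vectors and $\omega$ is a constant. We verify (C2) with $\alpha=3$.

The vector $2(b_1'-b_1)$ is nonzero modulo 2. Inspection shows that it has odd inner product with three linearly independent vectors $k$ in the list. For each of them, the corresponding component of $q$ is $G(k\cdot y)$, where

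$$G(v)=\sum_{j\le s}(w_j'-w_j)e^{2\pi i2^{-j}v},\qquad w_j=e^{2\pi i\,k\cdot b_j},\quad w_j'=e^{2\pi i\,k\cdot b_j'}.$$

Since $w_1'=-w_1$ and $w_2'=\pm iw_2$, we have $|G'|\ge2\pi(1-\sqrt2/4-1/2)>0$. Also $G'$ and $G''$ are uniformly bounded. The event in (C2) therefore confines each of three independent linear forms $k\cdot y$ to a set of length $O(\delta)$.

By Lemma 6 below, (C1) holds for almost every $\omega$ and an open and dense set of $\phi$. Weak Gaussian noise is removable from all these signals.

**Example 2** (The logistic map). Under its arcsine law, the map $x\mapsto4x(1-x)$ is coded by fair coin tossing, and $x$ is a Lipschitz function of its itinerary. Up to scale, it is the deterministic example of Yao and Tong (2000). By Theorem 2 and (2.1), its limiting two-sided ratio exceeds the true ratio at every noise level. Letting it drive two phases, through Lipschitz functions, does not change this as long as the signal determines $x$.

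**Example 3** (Flows). Consider a nontrivial basic set of a smooth Axiom A flow, with the equilibrium state of a Hölder potential. The physical measure of an attractor is one such state. The flow is a Hölder image of a suspension over a Gibbs measure, and the coding is one-to-one almost everywhere (Bowen (1973), Bowen and Ruelle (1975)). A smooth observable sampled at equal intervals is therefore of type (F). If some delay map is injective on the basic set, no Gaussian noise is removable.

## Appendix

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $\sigma$ or any block length. We use Fano's inequality in the following form: if a variable with a fixed finite range can be guessed from some data with error probability $\pi$, then its conditional entropy is at most $C\sqrt\pi$.

**Lemma 1.** *Let $\mathcal T$ be a finite set of times, and let $(\epsilon_t)_{t\in\mathcal T}$ be independent of $(A,S,Z)$. Stationarity is not required. Then*

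$$I(A,S;Y_{\mathcal T}|Z)\le\frac1{2\sigma^2}\sum_{t\in\mathcal T}E\{\mathrm{Var}(S_t|Z)\}.$$

*If $A$ has finitely many values, the right side also bounds $H(A|Z)-H(A|Y_{\mathcal T})$.*

**Proof.** The mutual information is at most the expected Kullback–Leibler divergence of $N(S_{\mathcal T},\sigma^2I)$ from any law depending only on $Z$. Choose $N\{E(S_{\mathcal T}|Z),\sigma^2I\}$. For the last assertion, use $H(A|Y_{\mathcal T})\ge H(A|Y_{\mathcal T},Z)$. ∎

**Proof of Theorem 1.** (i) Fix $Z$ and $Q$, and take the noise independent of $(S,Z)$. Since $D(\sigma)=0$, for any $\pi>0$ there is an $N$ such that $Q(S_0)$ can be guessed from $Y_{-N},\ldots,Y_N$ with error probability at most $\pi$. By Lemma 1 and Fano's inequality,

$$H\{Q(S_1),\ldots,Q(S_n)|Z\}\le nC_Q\sqrt\pi+\frac{n+2N}{2\sigma^2}E\{\mathrm{Var}(S_0|Z)\}.$$

Divide by $n$, let $n\to\infty$ and then $\pi\to0$, and take the supremum over $Q$.

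(ii) Let $S'$ be a conditionally independent copy of $S$ given $Y$, and put $\Delta=S_0'-S_0$. The triple $(S,S',Y)$ is stationary, and $E\Delta^2=2D(\sigma)$. The identity $E(Y_0-S_0')^2=E(Y_0-S_0)^2$ gives

$$E(\epsilon_0\Delta)=E\Delta^2/(2\sigma). \tag{A.1}$$

Let $Q$ take finitely many real values. Let $W=(Q(S_t'))_{1\le t\le n}$, with conditional probabilities $p(w|S)$. For each fixed $w$, the variable

$$\Lambda_w=\exp\sum_{t=1}^n\Big\{\frac{\epsilon_t(w_t-S_t)}{2\sigma}-\frac{(w_t-S_t)^2}{8\sigma^2}\Big\}$$

has conditional mean 1 given $S$. Hence $E\{p(W|S)\Lambda_W\}\le E\sum_wp(w|S)\Lambda_w=1$. Jensen's inequality gives $E\log\Lambda_W\le H(W|S)$.

Divide by $n$, let $n\to\infty$, and then let $Q(S_0')\to S_0'$ in mean square. By (A.1) and (2.2),

$$\frac{E\Delta^2}{8\sigma^2}\le h(S'|S)\le\kappa E\{\mathrm{Var}(S_0'|S)\}\le\kappa E\Delta^2.$$

If $8\kappa\sigma^2<1$, this forces $E\Delta^2=0$. ∎

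We turn to Theorem 2. The plan is to find many ways of altering a long block of symbols, each of which changes the signal very little. We use two standard consequences of the Gibbs property and topological mixing (Bowen (1975), Chapter 1).

**(G1)** If two admissible words of equal length differ in $k$ places, the ratio of their probabilities is at most $C^{k+1}$.

**(G2)** There is an $\ell_*$ such that $\nu(A_1\cap A_2)\ge c\,\nu(A_1)\nu(A_2)$ whenever $A_1$ depends on coordinates up to $t$ and $A_2$ on coordinates from $t+\ell_*$ onwards.

For $a,a'\in\Sigma$ differing in finitely many places, define the lag

$$\Gamma_t(a,a')=\sum_{s<t}\{f(\theta^sa')-f(\theta^sa)\},\qquad t\le\infty.$$

All block lengths below are sufficiently large powers of two. Suppose that $a,a'$ differ only in the middle half of $[0,\ell)$. Suppose the same of $\tilde a,\tilde a'$, and let $\tilde a=a$ and $\tilde a'=a'$ on $[0,\ell)$. Then, for a constant $\lambda>0$,

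$$\sup_{t\le0}|\Gamma_t(a,a')|,\quad\sup_{t\ge\ell}|\Gamma_t(a,a')-\Gamma_\infty(a,a')|,\quad\sup_t|\Gamma_t(a,a')-\Gamma_t(\tilde a,\tilde a')|\ \le\ e^{-\lambda\ell}. \tag{A.2}$$

Indeed, a summand at distance $j$ from the middle half is $O(\vartheta^j)$. A summand within distance $\ell/8$ of it changes by $O(\vartheta^{\ell/8})$ when $(a,a')$ is replaced by $(\tilde a,\tilde a')$. All three quantities are thus $O(\ell\vartheta^{\ell/8})$.

An *exchange* of length $\ell$, cost $B\ge1$, size $k$ and mass $p$ is an involution $\iota$, without fixed points, of a set $\mathcal W$ of admissible words of length $\ell$, with the following properties.

- $\nu(\mathcal W)\ge p$.
- The words $w$ and $\iota w$ differ in at most $k$ places, all in the middle half.
- Whenever $a$ shows $w\in\mathcal W$ on $[0,\ell)$ and $a'$ results from replacing $w$ by $\iota w$,

$$\sum_{t=0}^{\ell-1}|\Gamma_t(a,a')|^2+\ell\,|\Gamma_\infty(a,a')|^2\le B.$$

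**Lemma 2.** *Suppose there is an exchange with parameters $(\ell,B,k,p)$, and let $16\ell\le L\le e^{\lambda\ell}$. Then there is one with parameters $(L,100B,2k,p')$, where $p'>0$ depends only on $p$, $k$ and the system. Its first and last altered places are always at a distance in $(3\ell/2,\,5\ell/2)$.*

**Proof.** For each pair $\{w,\iota w\}$ fix a common admissible extension. Let $\gamma(w)$ be the resulting value of $\Gamma_\infty$ when $w$ is replaced by $\iota w$. Then $\gamma(\iota w)=-\gamma(w)$ and $|\gamma(w)|\le(B/\ell)^{1/2}$.

Call $(w,\tilde w)\in\mathcal W^2$ *matched* if $|\gamma(w)+\gamma(\tilde w)|\le(B/L)^{1/2}$. This property is preserved when $\iota$ is applied to both words.

Partition the disc of radius $(B/\ell)^{1/2}$ into at most $CL/\ell$ cells of diameter at most $(B/L)^{1/2}$. This is the step which requires at most two phases. Let $\mathcal W_j$ be the set of words with $\gamma(w)$ in the $j$th cell. All pairs in $\mathcal W_j\times\iota\mathcal W_j$ are matched. By (G1) and the Cauchy–Schwarz inequality, the matched pairs have product measure at least

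$$C^{-k-1}\sum_j\nu(\mathcal W_j)^2\ge cC^{-k}p^2\ell/L.$$

Divide the middle half of $[0,L)$ into $L/(8\ell)$ groups, each consisting of four blocks of length $\ell$. Call a group matched if its first and third blocks form a matched pair. By two applications of (G2), a group is matched with probability at least $cC^{-k}p^2\ell/L$, given that no earlier group is. So some group is matched with probability at least $p'=1-\exp(-cC^{-k}p^2)$.

On this event, apply $\iota$ to the first and third blocks of the first matched group. This defines an involution without fixed points, with the stated size and distance property.

Its lag is the sum of the lags of the two successive replacements. Note that $e^{-\lambda\ell}\le(B/L)^{1/2}$. By (A.2), each of the two lags has sum of squares at most $9B$ over the first three blocks of the group. Their sum therefore contributes at most $36B$ there. At all other times, including $t=\infty$, matching and (A.2) bound the total lag by $5(B/L)^{1/2}$. The cost is at most $36B+50B$. ∎

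**Lemma 3.** *There are constants $k$ and $p>0$ with the following property. For every large $L$ there are $J\ge c\log L$ exchanges of length $L$, size $k$, mass $p$ and cost $B\le C\log\log\log L$. Those which are defined at a given word send it to distinct words.*

**Proof.** Choose two distinct admissible words with the same length and the same first and last symbols. Swapping them at the centre of a block gives, for every large $\ell_0$, an exchange of length $\ell_0$, cost $C\ell_0$, and fixed size and mass.

Let $\Pi(x)$ be the least power of two which is at least $\lambda^{-1}\log x$. Put $\ell_2=\Pi(L)$, $\ell_1=\Pi(\ell_2)$ and $\ell_0=\Pi(\ell_1)$, so that $\ell_0\asymp\log\log\log L$. For each power of two $\ell\in[L^{1/2},L/16]$, apply Lemma 2 four times, along

$$\ell_0\to\ell_1\to\ell_2\to\ell\to L.$$

The images are distinct because the intervals $(3\ell/2,5\ell/2)$ are disjoint. ∎

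**Proof of Theorem 2.** Let $a$ have law $\nu$, and let $g$ be independent of $a$. In case (M), $g$ is uniform. In case (F), take $g$ uniform on $[0,\min f^{(1)})\times\mathbb T$, so that $(a,g)$ has a bounded density with respect to the stationary law.

Fix a large $L$, with $J$ and $B$ as in Lemma 3. Put $n=mL$ and $A=(a_0,\ldots,a_{n-1})$. Terms written $o(m)$ refer to $m\to\infty$ with everything else fixed. We construct side information $Z$ which nearly determines the signal but leaves much entropy in $A$.

*Step 1: altering the symbols.* Treat the $m$ blocks of $A$ independently, given $a$. If $M$ of the $J$ exchanges are defined at a block, choose uniformly among their $M$ images and the unaltered block. Call the resulting word $A'$.

Since $M\le J$ and $EM\ge pJ$, concavity gives $E\log(1+M)\ge p\log(1+J)$. Hence $H(A'|A)\ge mp\log J$. By (G1), $H(A')\le-E\log\nu(A')\le H(A)+Cm$. Therefore

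$$H(A|A')=H(A'|A)+H(A)-H(A')\ge m(p\log J-C). \tag{A.3}$$

*Step 2: correcting the phases.* Extend $A'$ to $a^\circ\in\Sigma$ by a fixed rule. Put $e_t=F_t(a^\circ)-F_t(a)$ and $\delta=(B/L)^{1/2}\le1$. Each block contains at most $k$ alterations, so the sum of $\rho(\theta^ta^\circ,\theta^ta)$ over a block is at most $C$. In particular $|e_t-e_{iL}|\le C$ for $iL\le t\le(i+1)L$.

Let $a^{(i)}$ be $a$ with only block $i$ altered. For $1\le i\le m-2$, it agrees with $a^\circ$ within distance $L/4$ of that block. Thus

$$|e_t-e_{iL}-\Gamma_t(a,a^{(i)})|\le2e^{-\lambda L},\qquad iL\le t\le(i+1)L.$$

For these $i$, it follows that $|e_{(i+1)L}-e_{iL}|\le4\delta$, and that the sum of $|e_t-e_{iL}|^2$ over the block is at most $CB$.

Let $R_i$ be $e_{iL}$ rounded to $\delta\mathbb Z^2$, and let $Z=(A',R_0,\ldots,R_{m-1},g)$. Apart from the first, the increments of $R_i$ lie in a fixed set of at most $C$ points. The sequence $(R_i)$ therefore has entropy at most $Cm+o(m)$, and (A.3) gives

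$$H(A|Z)\ge m(p\log J-C)-o(m). \tag{A.4}$$

For $t$ in block $i$, put $\hat F_t=F_t(a^\circ)-R_i$, which is a function of $Z$. Since $\hat F_t-F_t(a)=e_t-R_i$,

$$\max_{0\le t<n}|\hat F_t-F_t(a)|\le C,\qquad\sum_{t=0}^{n-1}\{|\hat F_t-F_t(a)|^2+\rho^2(\theta^ta^\circ,\theta^ta)\}\le CBm+o(m). \tag{A.5}$$

*Step 3: case* (M). Estimate $S_t$ by $\Phi(\theta^ta^\circ,g+\hat F_t)$. By (A.5), $\sum_{t=0}^{n-1}E\{\mathrm{Var}(S_t|Z)\}\le CBm+o(m)$. For any fixed $N$, Lemma 1 and (A.4) give

$$H(A|Y_{-N},\ldots,Y_{n+N})\ge m(p\log J-C-CB\sigma^{-2})-o(m)\ge m-o(m), \tag{A.6}$$

provided that $L$ is so large that

$$\log\log L\ge C(1+\sigma^{-2})\log\log\log L. \tag{A.7}$$

Suppose that $a_0$ can be guessed from $Y_{-N},\ldots,Y_N$ with error probability $\pi$. By stationarity and Fano's inequality, the left side of (A.6) is at most $CmL\sqrt\pi$. Letting $m\to\infty$ and then $N\to\infty$, we conclude that

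$$\text{every guess of }a_0\text{ from }Y\text{ has error probability at least }cL^{-2}. \tag{A.8}$$

Since $S$ determines $a$, it follows that $D(\sigma)>0$.

*Step 4: case* (F). Let $n'=\lceil n\int f^{(1)}d\nu\rceil$. The ergodic theorem gives $E|F_n^{(1)}-n'|=o(m)$. For every $j$ and $t$,

$$S_j=\Phi(\theta^ta,\ g+(j,0)-F_t(a)).$$

Choose $t=t(j)\in[0,n)$ to minimize $|\hat F_t^{(1)}-j|$, and estimate $S_j$ by $\Phi(\theta^ta^\circ,\ g+(j,0)-\hat F_t)$.

For $0\le j\le F_n^{(1)}$, (A.5) shows that both $\hat F^{(1)}_{t(j)}$ and $F^{(1)}_{t(j)}$ are within $C$ of $j$. So the Lipschitz bound for $\Phi$ applies, and each $t$ is used at most $C$ times. The remaining $j<n'$ contribute $o(m)$ to the expected squared error, since $\Phi$ is bounded. Thus (A.6) holds with $Y_{n'+N}$ in place of $Y_{n+N}$.

Suppose that $D(\sigma)=0$. Let $U_j$ be the word formed by those $a_t$ for which $F_t^{(1)}-g^{(1)}\in(j,j+1]$. It is a finite-valued function of the symbols and height at time $j$, so it is determined by $Y$. For any $\pi>0$ there is therefore an $N$ such that every $U_j$ can be guessed from $Y_{j-N},\ldots,Y_{j+N}$ with error probability at most $\pi$. This holds first for the stationary law, and then for ours because its density is bounded.

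The words $U_0,\ldots,U_{n'-1}$ spell out $A$, except for a number of symbols whose expectation is $o(m)$. Hence the conditional entropy in (A.6) is at most $CmL\sqrt\pi+o(m)$. For small $\pi$ this is a contradiction. ∎

We now consider model (2.3). For $w=(z,\Gamma_0)\in\mathbb T^u\times\mathbb T^r$, write $T^t(V_0+w)-T^tV_0=(z_t,\Gamma_t)$. Then

$$z_t=2^tz,\qquad\Gamma_t=\Gamma_0+\sum_{s=0}^{t-1}\{f(x_s+z_s)-f(x_s)\}.$$

Let $\mathcal G_n$ be the finite set of $w$ with $2^nz=0$ and $n\Gamma_0=0$. The next lemma is a union bound over error events, as for convolutional codes (Viterbi (1971)). It leads to a renewal sum of the kind found in pinning models (Fisher (1984)).

**Lemma 4.** *Under* (C2) *there is a constant $C_1$ with the following property. If $\beta\ge1$, $\eta\ge0$ and*

$$C_1e^{-\beta/16}\sum_{\ell\ge1}\ell^{-\alpha/2}e^{-\eta\ell}\le\tfrac12, \tag{A.9}$$

*then*

$$\sum_{w\in\mathcal G_n}E\exp\Big\{-\beta\sum_{t=0}^{n-1}(\|z_t\|^2+\|\Gamma_t\|^2)\Big\}\le2n^re^{\eta n}.$$

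**Proof.** Fix $w\in\mathcal G_n$, and let $\tilde z_t\in[-\frac12,\frac12)^u$ represent $z_t$. Call $t<n$ a *wrap* if $\tilde z_{t+1}\ne2\tilde z_t$. At a wrap, $\|z_t\|\ge1/4$. Let the wraps be $t_1<\cdots<t_m$, and put $t_{m+1}=n$ and $\ell_i=t_{i+1}-t_i$. These numbers are not random. Working backwards from $z_n=0$, we see that at most $2^{um}$ values of $z$ give the same $(\ell_1,\ldots,\ell_m)$. Also,

$$|\tilde z_t|\le C2^{t-t_{i+1}},\qquad t_i<t\le t_{i+1}. \tag{A.10}$$

Fix $i$, and write $s=t_i+1$ and $\ell=\ell_i$. Let $\mathcal F_s$ be generated by the first $s$ binary digits of each coordinate of $x_0$. Given $\mathcal F_s$, the point $y=x_s$ is uniform on $[0,1)^u$. Moreover $x_{s-j}=b_j+2^{-j}y$ for $j\le s$, where $(b_j)$ is an $\mathcal F_s$-measurable branch. Put

$$b_j'=b_j+z_{s-j}-2^{-j}\tilde z_s.$$

This is also a branch. Since $s-1$ is a wrap, $2\tilde z_{s-1}-\tilde z_s$ is a nonzero vector in $\{-1,0,1\}^u$, and so $b_1'\ne b_1$.

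Let $q$ be given by (3.1). It has a uniformly bounded Lipschitz constant. Let $\bar y$ be $y$ truncated to $\ell$ binary digits. By (A.10),

$$\|\Gamma_t-\Gamma_0-q(\bar y)\|\le C2^{-\ell/2},\qquad t_i<t\le t_i+\lfloor\ell/2\rfloor.$$

Consequently

$$\exp\Big\{-\sum_{t_i<t<t_{i+1}}\|\Gamma_t\|^2\Big\}\le CG_i,\qquad G_i=\exp\{-\tfrac12\lfloor\ell/2\rfloor\,\|\Gamma_0+q(\bar y)\|^2\}.$$

The variable $G_i$ is $\mathcal F_{t_{i+1}+1}$-measurable. By (C2),

$$E(G_i|\mathcal F_{t_i+1})\le C\int_{[0,1]^u}\exp\{-\tfrac14\lfloor\ell/2\rfloor\,\|\Gamma_0+q(y)\|^2\}\,dy\le C\ell^{-\alpha/2}.$$

By successive conditioning, the expectation for this $w$ is at most $\prod_{i=1}^m(Ce^{-\beta/16}\ell_i^{-\alpha/2})$. Now sum over $w$, using $\sum_i\ell_i\le n$. The total is at most

$$n^re^{\eta n}\sum_{m\ge0}\Big(C_1e^{-\beta/16}\sum_{\ell\ge1}\ell^{-\alpha/2}e^{-\eta\ell}\Big)^m\le2n^re^{\eta n}.\qquad∎$$

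**Proof of Theorem 3.** Assume $\sigma\le1$. Let $\Delta(w)\in\mathbb R^n$ have components $\phi\{T^t(V_0+w)\}-S_t$, and put $\hat w=\hat v-V_0$. The definition of $\hat v$ gives $|\Delta(\hat w)|^2\le2\sigma\langle\epsilon,\Delta(\hat w)\rangle$.

Round $\hat w$ to $w^*\in\mathcal G_n$. The $t$th component of $\Delta$ changes by at most $C(2^{t-n}+n^{-1})$. Since $\phi$ is bounded,

$$|\Delta(\hat w)|^2\le|\Delta(w^*)|^2+C,\qquad|\Delta(w^*)|^2\le2\sigma\langle\epsilon,\Delta(w^*)\rangle+R,\qquad ER\le C.$$

Define

$$U(w)=\frac{\langle\epsilon,\Delta(w)\rangle}{2\sigma}-\frac{3|\Delta(w)|^2}{16\sigma^2}.$$

Then $|\Delta(w^*)|^2\le16\sigma^2U(w^*)+4R$. For fixed $w$,

$$E(e^{U(w)}|V_0)=\exp\{-|\Delta(w)|^2/(16\sigma^2)\}.$$

Summing (C1) over time gives $\sum_{t=0}^{n-1}(\|z_t\|^2+\|\Gamma_t\|^2)\le C_2\{|\Delta(w)|^2+1\}$. Put $\beta=1/(16C_2\sigma^2)$. If $\beta\ge1$ and (A.9) holds, Jensen's inequality and Lemma 4 give

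$$EU(w^*)\le\log\sum_{w\in\mathcal G_n}Ee^{U(w)}\le\frac1{16\sigma^2}+\log(2n^r)+\eta n.$$

Since the conditional mean is the best estimate of each $S_t$, we obtain

$$nD(\sigma)\le E\sum_{t=0}^{n-1}(\hat S_t-S_t)^2\le16\sigma^2(r\log n+\eta n)+C. \tag{A.11}$$

If $\alpha>2$, then (A.9) holds with $\eta=0$ for small $\sigma$. This proves (i).

If $\alpha=2$, the sum in (A.9) is at most $\log(2/\eta)$ for $0<\eta\le1$. For small $\sigma$ we may take $\eta=2\exp\{-e^{\beta/16}/(2C_1)\}$. Letting $n\to\infty$ in (A.11) gives the upper bound in (ii).

For the lower bound, let $a_t$ be the vector of leading binary digits of $x_t$. Let $V'$ be a conditionally independent copy of $V$ given $Y$, with digits $a_t'$. By (C1), $E\|x_0-x_0'\|^2\le CD(\sigma)$. Since $x_0$ is uniform,

$$P(a_0\ne a_0')\le C\inf_{\tau>0}\{\tau+D(\sigma)\tau^{-2}\}\le CD(\sigma)^{1/3}.$$

The best guess of $a_0$ from $Y$ does at least as well as $a_0'$. As $r=2$, (A.8) applies and gives $D(\sigma)\ge cL^{-6}$. For small $\sigma$, (A.7) can be met with $\log\log L\le C\sigma^{-2}\log(1/\sigma)$. This completes the proof. ∎

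The last two lemmas use dimension counts in the manner of Sauer, Yorke and Casdagli (1991). Lemma 6 is a version, for our maps, of the reconstruction theorem of Takens (2002).

**Lemma 5.** *If $u\ge11$, then* (C2) *holds with $\alpha=\min(r,5/2)$ on an open and dense set of $f$.*

**Proof.** Discarding components of $f$ only enlarges the set in (C2), so we may assume $r\le3$. Let $\mathcal K$ be the compact set of tuples $\chi=(\tau,y,s,b,b')$. Here $\tau$ is a unit vector in $\mathbb R^r$, $y\in[-1,2]^u$, $s\in\{1,2,\ldots,\infty\}$, and $b,b'$ are branches with $b_1\ne b_1'$. Define

$$\mathcal H_f(\chi)=\int\nabla^2(\tau\cdot f)\,d\mu_\chi,\qquad\mu_\chi=\sum_{j\le s}4^{-j}\big(\delta_{b_j'+2^{-j}y}-\delta_{b_j+2^{-j}y}\big),$$

where $\delta_x$ is the unit mass at $x$. For finite $s$, this is the Hessian of $\tau\cdot q$ at $y$. It is continuous in $(f,\chi)$, so the condition

$$\operatorname{rank}\mathcal H_f(\chi)\ge5\quad\text{for all }\chi\in\mathcal K \tag{A.12}$$

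is open. We show that it is dense and that it implies (C2).

*Density.* For each $\chi$, the map $f\mapsto\mathcal H_f(\chi)$ sends the trigonometric polynomials onto the symmetric matrices. Otherwise some symmetric $M\ne0$ would satisfy $(k\cdot Mk)\,\hat\mu_\chi(k)=0$ for all $k\in\mathbb Z^u$. The bounded sequence $\hat\mu_\chi$ would vanish outside a set of density zero, so $\mu_\chi$ would have no atoms, by Wiener's lemma. But it has an atom of mass at least $1/4-1/12$ at $b_1'+y/2$.

By compactness, there is a finite-dimensional space of trigonometric polynomials on which all these maps are onto, with uniformly bounded right inverses. Fix $f$, and let $\tilde f$ be uniform on the unit ball of that space. Then $\mathcal H_{f+\tilde f}(\chi)$ is bounded and has a bounded density, uniformly in $\chi$.

By spectral decomposition, a bounded set of symmetric matrices of rank at most 4 is covered by $C\varepsilon^{-(4u-6)}$ balls of radius $\varepsilon$. Hence, for fixed $\chi$, the matrix $\mathcal H_{f+\tilde f}(\chi)$ lies within $C\varepsilon$ of one of rank at most 4 with probability at most

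$$C\varepsilon^{u(u+1)/2-(4u-6)}=C\varepsilon^{(u-3)(u-4)/2}.$$

Take $\varepsilon=4^{-j}$. Specifying $\tau$ and $y$ to accuracy $\varepsilon$, the first $j$ terms of both branches, and $\min(s,j)$ determines $\mathcal H_{f+\tilde f}(\chi)$ within $C\varepsilon$. There are at most $Cj\varepsilon^{-2u-2}$ such specifications. For $u\ge11$ we have $(u-3)(u-4)/2>2u+2$. A union bound with $j\to\infty$ shows that $f+\tilde f$ satisfies (A.12) almost surely.

*Derivation of* (C2). Let $\psi\ge0$ be smooth, supported in $(-1,2)^u$, and at least 1 on $[0,1]^u$. We claim that, uniformly in $q$,

$$\Big|\int e^{2\pi i\,k\cdot q(y)}\psi(y)\,dy\Big|\le C(1+|k|)^{-5/2},\qquad k\in\mathbb Z^r. \tag{A.13}$$

This is the usual stationary phase bound (Stein (1993), Chapter VIII), and we check its uniformity. Let $k\ne0$ and $P=k\cdot q/|k|$. The derivatives of $P$ of each positive order are uniformly bounded. By (A.12) and compactness, five eigenvalues of its Hessian are uniformly bounded away from zero.

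A partition of unity reduces the integral to balls of a fixed small radius. In each ball, rotate the coordinates and fix all but five of them, so that $|\nabla P(y+v)-\nabla P(y)|\ge c|v|$ in the remaining five. Write the squared modulus of the five-dimensional integral as an integral over $(y,v)$ with phase $2\pi|k|\{P(y+v)-P(y)\}$. Six integrations by parts in $y$ bound it by

$$C\int_{\mathbb R^5}(1+|k||v|)^{-6}dv\le C|k|^{-5}.$$

This proves (A.13). Finally, majorize the indicator of a $\delta$-ball by a multiple of a Fejér kernel. The measure in (C2) is then at most

$$C\delta^r\sum_{|k|\le C/\delta}(1+|k|)^{-5/2}\le C\delta^{\min(r,5/2)}.\qquad∎$$

**Lemma 6.** *Let $r\ge1$ and $d=4(u+r)$. For every $f$ and almost every $\omega\in\mathbb R^r$, there is a dense set of $\phi$ such that* (C1) *holds in a neighbourhood of $(f+\omega,\phi)$.*

**Proof.** The doubling map has finitely many points of period at most $d$. For almost every $\omega$, the map $T$ defined by $f+\omega$ therefore has none. The points $v,Tv,\ldots,T^dv$ are then distinct for every $v$. Put $\Psi=(\phi,\phi\circ T,\ldots,\phi\circ T^d)$. Perturb $\phi$ within a finite-dimensional space of trigonometric polynomials which can interpolate values and gradients at any $2d+2$ distinct points.

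The derivative of $T$ is invertible. So, for a unit tangent vector $\dot v$ at $v$, the derivative of $\Psi$ along $\dot v$ depends on the perturbation with rank $d+1$. This exceeds the dimension of the unit tangent bundle.

Next suppose that $T^dv\ne T^dv'$. The graph with edges $\{T^jv,T^jv'\}$, $0\le j\le d$, has no loops, no isolated vertices and at least $d+1$ vertices. Its incidence matrix thus has rank at least $(d+1)/2$. Hence $\Psi(v)-\Psi(v')$ depends on the perturbation with rank greater than $2(u+r)$, the dimension of the set of pairs.

By Sard's theorem, for almost every perturbation $\Psi$ is an immersion, and $\Psi(v)=\Psi(v')$ implies $T^dv=T^dv'$.

The first property gives $\varepsilon>0$ such that $\|v-v'\|\le C|\Psi(v)-\Psi(v')|$ whenever $\|v-v'\|\le\varepsilon$. Applied to $T^dv$ and $T^dv'$, this proves (C1) when $\|T^dv-T^dv'\|\le\varepsilon$. By the second property and compactness, $|\Psi(v)-\Psi(v')|\ge c$ when $\|T^dv-T^dv'\|\ge\varepsilon/2$. This proves (C1) in the remaining case. Both bounds persist under $C^2$-small changes of $f$ and $\phi$, with adjusted constants and with $\varepsilon$ in place of $\varepsilon/2$. ∎

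**Proof of Theorem 4.** Intersect the open and dense sets given by Lemmas 5 and 6. Under (C1), the signal determines every $x_t$, and hence the binary digits. For $r\le2$, Theorem 2 gives $\sigma_c=0$. For $r\ge3$ we have $\alpha=5/2$, so Theorem 3(i) gives $\sigma_c>0$. Since $h(S)=u\log2>0$, Theorem 1 gives $\sigma_c<\infty$. ∎
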